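\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{\textbf{Clifford trainable gates approximate functions\\ at nearly additive depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A one-qubit learning model with phase encoding stays universal, away from the input zero, when its trainable gates are restricted to the Clifford group. Shaya and Pira reproduce a circuit of depth $D$ to error $\varepsilon$ on $\delta\le|x|\le1$ with $D^3\delta^{-4}\varepsilon^{-2}$ encoding calls, up to logarithms, and ask for the optimal depth. We show that it is $D+1/\delta$, up to a factor polylogarithmic in $D/\varepsilon$ and independent of $\delta$. Our lower bound is $\Omega((D+1/\delta)\log(1/\varepsilon))$, and for small $\delta$ we attain it up to a constant. We also remove the gap around zero. A continuous target in the output range $[-1,1]$ is uniformly approximable on the whole interval exactly when its value at zero is $0$ or $\pm1$. If such a target comes from a circuit of depth up to $L/\mathrm{polylog}\,L$, then Clifford depth $L$ gives error $O(1/L)$, and this rate is optimal.
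\end{abstract}

\section{Introduction}
\label{sec:intro}

A model whose parameters come from a finite set has to gain precision by growing. Polynomials with integer coefficients are the classical example: they are rigid at a few arithmetically special points and approximate freely in between~\cite{Ferguson}.

Quantum learning models have a natural restriction of this kind. A data re-uploading circuit alternates an encoding gate with trainable gates~\cite{PerezSalinas}, and on one qubit it is universal even for the fixed encoding $R_z(x)$~\cite{Yu}. If the trainable gates may not create magic, only the $24$ Clifford gates are left. Shaya and Pira proved that these still approximate every continuous target in the output range on $\delta\le|x|\le1$~\cite[Theorem~4]{SP}. For a target computed by an unrestricted circuit of depth $D$, their proof uses $D^3\delta^{-4}\varepsilon^{-2}\,\mathrm{polylog}(D/\varepsilon)$ encoding calls. Their depth-independent bounds for the other three resources are sharp. For magic they leave open both the optimal depth and the accuracy that is lost at a given depth.

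A report by Senge takes up the first question and states the lower bound $\Omega(D+1/\delta+\log(1/\varepsilon))$~\cite[Sec.~10.30.57]{Senge}. The upper-bound part of that entry was not available to us, so we claim no priority for a polylogarithmic dependence on $1/\varepsilon$ taken by itself. Theorem~\ref{thm:lower} strengthens that lower bound. It also shows that no upper bound can improve on Theorem~\ref{thm:upper} by more than logarithms of $D/\varepsilon$, or by more than a constant when $\delta$ is small.

The constant target $1/2$ illustrates the difficulty. One unrestricted gate realizes it. A Clifford circuit has an integer output at $x=0$ and must move from there to $1/2$ within the distance $\delta$, which takes depth $\Omega(1/\delta)$. Any method that replaces the trainable gates one at a time, as Ref.~\cite{SP} does, therefore needs depth $\Omega(D/\delta)$ for $D$ such gates. We show that the price $1/\delta$ has to be paid only once.

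\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{Nearly additive depth.} Depth $O((D\log2D+1/\delta)\log^6(D/\varepsilon))$ suffices, and it approximates the entire circuit as well as its output (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} Depth $\Omega((D+1/\delta)\log(1/\varepsilon))$ is necessary (Theorem~\ref{thm:lower}). For small $\delta$ the optimal depth is $\Theta(\delta^{-1}\log(1/\varepsilon))$.
\item \textbf{The whole interval.} We determine the uniform closure of the Clifford model on $[-1,1]$ and the optimal rate $\Theta(1/L)$ for targets computed by circuits (Theorem~\ref{thm:whole}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:framework} fixes the model. Section~\ref{sec:gap} treats domains that avoid zero, and Section~\ref{sec:whole} the whole interval. Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

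\section{Framework and notation}
\label{sec:framework}

\paragraph{Gates.}
We identify a gate with its Bloch rotation in $\mathrm{SO}(3)$ and use the operator norm. For $v\in\R^3$ let $\hat v$ be the matrix of $w\mapsto v\times w$. The rotation about a unit vector $n$ is $R_n(t)=e^{t\hat n}$, and $R_x,R_y,R_z$ are the coordinate rotations. Put $X=R_x(\pi)$, $Z=R_z(\pi)$ and $S=R_z(\pi/2)$. The Clifford gates are the $24$ rotations with integer entries.

\paragraph{Circuits.}
A circuit of depth $L$ and its model function are
\[
 U(x)=V_LR_z(x)\cdots V_1R_z(x)V_0,\qquad f(x)=U(x)_{zz},
\]
with trainable gates $V_j\in\mathrm{SO}(3)$. The function $f$ is a trigonometric polynomial of degree at most $L$. This is the model of Ref.~\cite{SP} with a pure input state. An input with Bloch vector $re_z$ multiplies all outputs by $r$, so our results carry over with $\varepsilon/r$ in place of $\varepsilon$.

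A circuit whose trainable gates are all Clifford is a \emph{Clifford circuit}, or a \emph{word}. Because Clifford gates and $\hat e_z$ are integer matrices, its model function satisfies
\begin{equation}
 f(0)\in\{-1,0,1\},\qquad f'(0)\in\mathbb Z.
\label{eq:integer}
\end{equation}

\paragraph{Optimal depth.}
Throughout, $D\ge1$, $0<\delta\le1/2$ and $0<\varepsilon\le1/4$. Let $L^*(D,\delta,\varepsilon)$ be the least $L$ such that every model function of depth at most $D$ is within $\varepsilon$, on $\delta\le|x|\le1$, of the model function of a Clifford circuit of depth at most $L$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

\section{Depth on domains that avoid zero}
\label{sec:gap}

\begin{theorem}[Nearly additive depth suffices]
\label{thm:upper}
For every circuit $U$ of depth at most $D$ there is a Clifford circuit $W$ with $\|W(x)-U(x)\|\le\varepsilon$ for $\delta\le|x|\le1$, whose depth is at most the smaller of
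\begin{gather}
 C\Bigl(D\log2D+\frac1\delta\Bigr)\log^6\frac D\varepsilon,
\label{eq:upper-a}\\
 C\Bigl(\frac1\delta\log\frac1\varepsilon+\frac1\varepsilon\log^{12}\frac1\varepsilon+D\log^{12}2D\Bigr).
\label{eq:upper-b}
\end{gather}
\end{theorem}

The proof of~\eqref{eq:upper-a} in Appendix~\ref{app:upper} treats the scales $|x|\sim4^{-k}$ separately. On such a scale, a block of about $4^k$ consecutive layers is a slowly varying function of $4^kx$. It can be synthesized from polylogarithmically many copies of $R_z(4^kx)$, each of depth $4^k$. There are about $1+D/4^k$ blocks, so the scale costs $D+4^k$ times a polylogarithm. Since $R_z(4^kx)$ is periodic, this synthesis also acts on all larger inputs. A low-pass filter built from nested commutators suppresses the unwanted action (Appendix~\ref{app:local}). For~\eqref{eq:upper-b}, Appendix~\ref{app:rounding} handles the smallest inputs by rounding rotation axes to integer vectors, which costs only a constant factor.

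\begin{theorem}[Necessary depth]
\label{thm:lower}
The optimal depth satisfies
\[
 L^*(D,\delta,\varepsilon)\ge\max\Bigl\{\frac1{3\delta},\frac D{80}\Bigr\}\log\frac1{2\varepsilon}.
\]
\end{theorem}

Appendix~\ref{app:lower} derives the first term from Chebyshev's growth bound and the second by counting circuits. The ratio between~\eqref{eq:upper-a} and this lower bound is polylogarithmic in $D/\varepsilon$, uniformly in $\delta$. With $N=2D+1/\varepsilon$, the bound~\eqref{eq:upper-b} closes the gap in the following range, with absolute constants:
\begin{equation}
 L^*(D,\delta,\varepsilon)=\Theta\Bigl(\frac1\delta\log\frac1\varepsilon\Bigr)
 \qquad\text{if }\frac1\delta\ge N\log^{12}N.
\label{eq:tight}
\end{equation}

\section{Approximation on the whole interval}
\label{sec:whole}

The first condition in~\eqref{eq:integer} is the reason why Ref.~\cite{SP} omits a neighborhood of zero. It turns out to be the only obstruction to uniform approximation, while the second condition governs the rate. Let $E_L(g)$ be the least uniform error on $[-1,1]$ between $g$ and the model function of a Clifford circuit of depth at most $L$.

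\begin{theorem}[Closure and optimal rate]
\label{thm:whole}
A continuous $g:[-1,1]\to[-1,1]$ satisfies $E_L(g)\to0$ if and only if $g(0)\in\{-1,0,1\}$. If such a $g$ is the model function of a circuit of depth at most $D$, then
\begin{equation}
 \frac{\dist(g'(0),\mathbb Z)}{4L}\le E_L(g)\le\frac CL
 \qquad\text{for }L\ge CD\log^{12}2D.
\label{eq:rate}
\end{equation}
\end{theorem}

The upper bound does not grow with $D$. It is proved in Appendix~\ref{app:rounding}, and the lower bound in Appendix~\ref{app:lower}. As an example, Ref.~\cite{SP} computes $E_L(\frac12\sin x)$ numerically for $L\le12$. Theorem~\ref{thm:whole} shows that this error is $\Theta(1/L)$, whereas an unrestricted circuit of depth one has no error at all.

\section{Discussion and outlook}
\label{sec:discussion}

Removing magic from the trainable gates has two separate costs. Describing the target with finitely many gates multiplies the depth by a polylogarithm. Escaping from the integer values at $x=0$ adds a term proportional to $1/\delta$. On the whole interval, the integer slope at zero replaces the latter by a term proportional to $1/\varepsilon$.

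\paragraph{Relation to other constructions.}
From Ref.~\cite{SP} we take a first approximation of a non-Clifford quarter-turn and the observation that its unknown azimuth cancels. Iterating a pulse sequence with an attracting fixed point is a method from NMR and from quantum search~\cite{TPG,Grover}. With continuous phases, the scaling~\eqref{eq:tight} is familiar from optimal fixed-point search~\cite{YLC}. Liu and Pira combine Gevrey cutoffs with quantum signal processing in order to remove trainable frequencies~\cite{LP}, and Lemma~\ref{lem:smooth} follows their method. Commutators serve as AND gates in Barrington's theorem~\cite{Barrington}. Lemma~\ref{lem:round} is a noncommutative form of first-order sigma-delta quantization~\cite{DD}.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Logarithms.} We have not determined the exact power of the logarithm outside the range~\eqref{eq:tight}, and the exponents $6$ and $12$ are not optimized. Is Theorem~\ref{thm:lower} tight when $\delta$ is fixed?
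\item \textbf{Other models.} Our filter uses the rotations $R_z(4^kx)$ of a single input. We do not know the optimal depth for several inputs.
\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:aux} states the tools. Appendix~\ref{app:local} builds rotations that act on one scale only. Appendices~\ref{app:upper} and~\ref{app:rounding} prove the upper bounds, and Appendix~\ref{app:lower} the lower bounds.

\section{Auxiliary results}
\label{app:aux}

\subsection{Conventions}
The accuracy is $\eta\in(0,1]$, and $\Lambda=\Lambda(\eta)=\log(e/\eta)$. We write $A\approx B$ for $\|A-B\|\le C\eta$. Replacing $\eta$ by $\eta/C$ changes each of our depth bounds by a constant factor, so it is always enough to reach the stated error up to a constant.

Words are closed under products and, as $R_z(-x)=XR_z(x)X$, under inverses. Clifford conjugation turns $R_z$ into $R_x$ or $R_y$. For a word $W$ and a positive integer $m$, $W(mx)$ is a word of $m$ times the depth. Every rotation $V$ has Euler angles, $V=R_z(\phi)R_y(\theta)R_z(\psi)$, with $\theta=\arccos V_{zz}$.

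In a product of rotations, the errors of the factors add at most. For $[A,B]=ABA^{-1}B^{-1}$ we use repeatedly that
\begin{equation}
 \|[A,B]-[A',B']\|\le2\|A-A'\|+2\|B-B'\|,\qquad [R_z(\alpha),X]=R_z(2\alpha).
\label{eq:comm}
\end{equation}
In particular, a commutator is close to $\id$ if one of its arguments is, whatever the other one may be. We fix a Clifford gate $J$ with $JZJ^{-1}=X$.

A \emph{chain} of length $D$ is a product $G(x)=R_{n_D}(x)\cdots R_{n_1}(x)$ with unit vectors $n_j$. Moving all trainable gates to the left writes a circuit of depth $D$ as $U(x)=U(0)G(x)$ with such a chain.

\subsection{Known results}
\begin{enumerate}
\item[(K1)] For all $a,\tau\in(0,1)$ there is a word $W$ with $|W(x)_{zz}-1/\sqrt2|\le\tau$ for $a\le|x|\le1$~\cite[Lemma~F.1]{SP}. We need this only for fixed $a$ and $\tau$.

\item[(K2)] Let $S_*=R_y(\pi/4)SR_y(-\pi/4)$. Every rotation is within $\eta$ of a product of at most $C\Lambda$ factors $S^{\pm1},S_*^{\pm1}$. Indeed, the lifts of these gates have algebraic entries and generate a dense subgroup of $\mathrm{SU}(2)$~\cite[App.~F]{SP}. Every such gate set has a spectral gap~\cite{BG}, and a spectral gap gives approximations of logarithmic length~\cite{HRC}.

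\item[(K3)] Let $p$ be a trigonometric polynomial of degree at most $n$ with $|p|\le1$ on $\R$. If $p$ is real, it is the model function of a circuit of depth $n$. If $p$ is complex, it is the upper left entry of the $\mathrm{SU}(2)$ matrix of a circuit $U_p$ of depth $2n$. Both statements follow from Fej\'er--Riesz factorization and~\cite[Lemma~3]{Yu}; see~\cite[App.~B]{SP} and~\cite[Theorem~5]{LP}.
\end{enumerate}
In $\mathrm{SU}(2)$, the squared distance from $U_p(x)$ to $\operatorname{diag}(e^{-\ii\alpha/2},e^{\ii\alpha/2})$ is $2-2\operatorname{Re}(p(x)e^{\ii\alpha/2})$. Passing to Bloch rotations at most doubles distances, so
\begin{equation}
 \|U_p(x)-R_z(\alpha)\|\le3\,|p(x)-e^{-\ii\alpha/2}|^{1/2}.
\label{eq:qsp}
\end{equation}

\subsection{Smooth angles}
For $\rho\ge1$, a smooth function $h$ is \emph{$\rho$-regular at $u$} if $|h^{(j)}(u)|\le\rho^{j+1}(j!)^{5/4}$ for all $j\ge0$. It is \emph{$\rho$-regular} if this holds on $\R$. This Gevrey condition admits cutoff functions~\cite[Sec.~1.4]{Rodino}. We fix a $C$-regular function $\omega:\R\to[0,1]$ with
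\[
 \omega(u)=0\text{ for }|u|\le\tfrac14,\qquad\omega(u)=1\text{ for }|u|\ge\tfrac12.
\]

\begin{lemma}[Composition]
\label{lem:compose}
Let the components of $h:\R\to\R^d$ be $\rho$-regular at $u$. Let $F$ be holomorphic and bounded by $\rho$ on the unit polydisc about $h(u)$. Then $F\circ h$ is $4\rho^2$-regular at $u$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and let $T(w)$ be the Taylor polynomial of degree $j$ of $h(u+w)$. For $1\le i\le j$, its $i$th coefficient has components bounded by $(\rho^2j^{1/4})^i$. Hence $T(w)$ stays in the polydisc for $|w|\le(3\rho^2j^{1/4})^{-1}$. Cauchy's estimate and $j^j\le e^jj!$ give
\[
 |(F\circ h)^{(j)}(u)|=|(F\circ T)^{(j)}(0)|\le\rho\,j!\,(3\rho^2j^{1/4})^j\le\rho(4\rho^2)^j(j!)^{5/4}.\qedhere
\]
\end{proof}

\begin{lemma}[Smooth angles with unrestricted gates]
\label{lem:smooth}
If $h$ is real, $2\pi$-periodic and $\rho$-regular, then some circuit of depth at most $C_\rho\Lambda^{5/4}$ is within $\eta$ of $R_z(h(x))$ for all $x$.
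\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compose}, $e^{-\ii h/2}$ is $\rho'$-regular, with $\rho'$ depending only on $\rho$. Integrating by parts $j$ times bounds its $n$th Fourier coefficient by $\rho'(\rho'j^{5/4}/|n|)^j$. For $j=\lfloor(|n|/(e\rho'))^{4/5}\rfloor$ this is at most $\rho'e^{-j}$. A partial Fourier sum of degree $C_\rho\Lambda^{5/4}$ therefore has error at most $\eta^2$. Divide it by $1+\eta^2$, and apply (K3) and~\eqref{eq:qsp}.
\end{proof}

\section{Rotations on a single scale}
\label{app:local}

\subsection{Constant gates and switches}

\begin{lemma}[Substitution]
\label{lem:subst}
Let $\Pi(\theta)$ be a product of $N$ factors $R_x(\pm\theta)$, $R_y(\pm\theta)$. For each word $W$ there is a word $W'$ of $N$ times its depth with $W'(x)_{zz}=\Pi(\arccos W(x)_{zz})_{zz}$.
\end{lemma}
\begin{proof}
Each factor is conjugate, by powers of $S$, to both $R_y(\theta)$ and $R_y(-\theta)$. So $\Pi$ can be written as a product in which $R_y(\theta)$ and $R_y(-\theta)$ alternate, with powers of $S$ between them and at the ends. Replace $R_y(\pm\theta)$ by $W^{\pm1}$ and insert $W=R_z(\phi)R_y(\theta)R_z(\psi)$. The interior angles $\phi$ and $\psi$ cancel, and the two at the ends do not affect the $zz$ entry.
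\end{proof}

\begin{lemma}[Constant gates on a fixed domain]
\label{lem:const}
For every rotation $V$ there is a word of depth at most $C\Lambda^{19/4}$ that is within $\eta$ of $V$ for $2^{-10}\le|x|\le1$.
\end{lemma}
\begin{proof}
We first construct a recursion that converges quadratically to $t_*=1/\sqrt2$. Put $c=\cos\theta$, $s=\sin\theta$ and
\[
 A(\theta)=R_y(-\theta)R_x(\theta)R_y(\theta)R_x(\theta),\qquad
 \Psi(\theta)=A(\theta)^{-1}R_x(4\theta-\pi)A(\theta)R_y(\theta).
\]
The three rightmost factors of $A$ send $e_y$ in turn to $(0,c,s)$, $(s^2,c,cs)$ and $(s^2,c^2-cs^2,cs+c^2s)$. Hence $A_{xy}=cs^2-s(cs+c^2s)=-c^2s^2$. At $\theta=\pi/4$ we have $\Psi=R_y(\pi/4)$ and $\Psi'=\hat v\Psi$, where $v=4A^{-1}e_x+e_y$. Here $v_y=4A_{xy}+1=0$. Both $v$ and $\Psi e_z$ thus lie in the $xz$ plane, and $\Psi'_{zz}=(v\times\Psi e_z)_z=0$.

The function $F(t)=\Psi(\arccos t)_{zz}$ therefore has $F(t_*)=t_*$ and $F'(t_*)=0$. For some absolute $\tau\in(0,1)$,
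\[
 |F(t)-t_*|\le|t-t_*|^2/\tau\qquad\text{if }|t-t_*|\le\tau.
\]
Write $R_x(4\theta-\pi)=R_x(\theta)^4X$ and move $X$ to the right, which only reverses signs of angles. This gives $\Psi=\Pi X$, with $\Pi$ as in Lemma~\ref{lem:subst} and $N=13$. So $W\mapsto W'X$ applies $F$ to the $zz$ entry and multiplies the depth by $13$. Start from (K1) with $a=2^{-10}$ and error $\tau/2$. After $j$ steps the error is at most $2^{-2^j}$ and the depth is at most $C13^j$. We obtain a word $W$ of depth $C\Lambda^{\log_213}$ with $|W_{zz}-t_*|\le\eta/\Lambda$ on the stated domain.

By the Euler decomposition, $WSW^{-1}$ is within $C\eta/\Lambda$ of $R_z(\phi)S_*R_z(-\phi)$ for some $\phi=\phi(x)$. Approximate $R_z(\alpha)$ by (K2) and replace each $S_*$ by $WSW^{-1}$. Since $S$ commutes with $R_z(\phi)$, the result is $\approx R_z(\phi)R_z(\alpha)R_z(-\phi)=R_z(\alpha)$. Three such words, conjugated by Clifford gates, give $V$. Finally, $1+\log_213<19/4$.
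\end{proof}

\begin{lemma}[Switch]
\label{lem:switch}
For $a\in\{2^{-4},2^{-10}\}$ there is a word $H_a$ of depth at most $C\Lambda^3$ that is within $\eta$ of $\id$ for $|x|\le a$ and within $\eta$ of $X$ for $4a\le|x|\le1$.
\end{lemma}
\begin{proof}
We have $R_x(\theta)R_y(\theta)e_z=(s,-sc,c^2)$ and $R_y(\theta)R_x(\theta)e_z=(sc,-s,c^2)$. Apply Lemma~\ref{lem:subst} to $R_xR_y$ and to $(R_yR_x)^{-1}R_xR_y$. At two and four times the depth, it transforms $t=W_{zz}$ into $t^2$ and into
\[
 \varphi(t)=2t-2t^3+t^4=1-(1-t)^3(1+t).
\]
Repeated squaring, starting from $R_y(x)$, gives $t=\cos^Nx$ with $N=1/(2a^2)$. For $|x|\le a$ we get $t\ge1-Na^2/2=3/4$. For $4a\le|x|\le1$ we get $0\le t\le e^{-Nx^2/2}\le e^{-4}<1/8$.

Now iterate $t\mapsto\varphi(t)^2$. On $[0,1]$ it satisfies $\varphi(t)^2\le4t^2$ and $1-\varphi(t)^2\le4(1-t)^3$. After $j$ steps the depth is at most $C8^j$, and $t$ is within $2^{-2^j}$ of $1$ on the first set and of $0$ on the second. Choose $j$ minimal with $2^{-2^j}\le\eta^2$, and call the word $W$. Then $n=We_z$ is within $C\eta$ of $e_z$ on the first set and of the equator on the second.

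The half-turn $WZW^{-1}=2nn^{\mathsf T}-\id$ commutes with $S$ if $n=e_z$, and conjugates $S$ to $S^{-1}$ if $n\perp e_z$. Its commutator with $S$ is $\id$ and $Z$ in these two cases. Take $H_a=J[WZW^{-1},S]J^{-1}$.
\end{proof}

\subsection{Localization}

\begin{lemma}[Low-pass filter]
\label{lem:filter}
For $m=4^k$, $k\ge0$, there is a word $P_m$ of depth at most $Cm\Lambda^5$ such that, for $|x|\le1$,
\[
 \|P_m(x)-X\|\le\eta\ \text{ if }m|x|\le\tfrac1{16},\qquad
 \|P_m(x)-\id\|\le\frac{\eta}{(1+m|x|)^2}\ \text{ if }m|x|\ge\tfrac14.
\]
\end{lemma}
\begin{proof}
Let $A$ be the word of Lemma~\ref{lem:const} for $R_z(-\pi/4)$. By~\eqref{eq:comm}, $S[A,H_{1/16}]$ is $\approx S$ for $|x|\le1/16$ and $\approx\id$ for $1/4\le|x|\le1$. For $0\le j\le k$, let $B_j$ be such a word of accuracy $\eta_j=32^{j-k}\eta$, evaluated at $4^jx$. Define
\[
 W_{-1}=X,\qquad W_j=J[W_{j-1},B_j]J^{-1},\qquad P_m=W_k.
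\]

Suppose $m|x|\le1/16$. Then every $B_j$ is within $\eta_j$ of $S$. Since $J[X,S]J^{-1}=X$, the error of $P_m$ is at most $\sum_j2^{k-j+1}\eta_j\le3\eta$.

Suppose $m|x|\ge1/4$. Then $1/4\le4^j|x|\le1$ for some $0\le j\le k$, and $\|W_j-\id\|\le2\eta_j$. Each later step at most doubles the distance from $\id$. As $1+m|x|\le2\cdot4^{k-j}$,
\[
 \|P_m(x)-\id\|\le2\cdot16^{j-k}\eta\le8\eta(1+m|x|)^{-2}.
\]

The word $P_m$ contains $2^{k-j+1}$ copies of $B_j^{\pm1}$. With $i=k-j$, its depth is at most
\[
 C\sum_{j=0}^k2^{k-j}4^j\Lambda(\eta_j)^5\le Cm\sum_{i\ge0}2^{-i}(\Lambda+4i)^5\le Cm\Lambda^5.\qedhere
\]
\end{proof}

\begin{proposition}[One scale]
\label{prop:bump}
Let $h$ be real, $\rho$-regular and zero outside $1/4\le|u|\le2$. For $m=4^k$, $k\ge0$, there is a word $W$ of depth at most $C_\rho m\Lambda^6$ with
\[
 \|W(x)-R_z(h(mx))\|\le\eta(1+m|x|)^{-2}\qquad\text{for all }|x|\le1.
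\]
The same holds for $R_x$ and $R_y$.
\end{proposition}
\begin{proof}
Put $\lambda=\min\{m,64\}$ and $\tilde h(u)=h(\lambda u)$. This function is $64\rho$-regular and vanishes outside $2^{-8}\le|u|\le2/\lambda$. Apply Lemma~\ref{lem:smooth} to the periodic extension of $\tilde h/4$ from $[-\pi,\pi]$. In the resulting circuit, of depth $n\le C_\rho\Lambda^{5/4}$, replace each trainable gate using Lemma~\ref{lem:const} with accuracy $\eta/(n+1)$. We get a word $A$ of depth $C_\rho\Lambda^6$ with $A(u)\approx R_z(\tilde h(u)/4)$ for $2^{-10}\le|u|\le1$.

The word $A_1=[A,H_{2^{-10}}]$ satisfies $A_1(u)\approx R_z(\tilde h(u)/2)$ on all of $[-1,1]$:
\begin{itemize}
\item for $|u|\le2^{-10}$, the switch is $\approx\id$ and $\tilde h(u)=0$;
\item for $2^{-10}\le|u|\le2^{-8}$, we have $\tilde h(u)=0$ and hence $A(u)\approx\id$;
\item for $2^{-8}\le|u|\le1$, the switch is $\approx X$ and~\eqref{eq:comm} applies.
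\end{itemize}
If $m\le64$, the weight $(1+m|x|)^{-2}$ is bounded below, and we take $W=A_1^2$.

Otherwise let $m'=m/64$ and $W(x)=[A_1(m'x),P_{m'}(x)]$. Note that $\tilde h(m'x)=h(mx)$, which vanishes for $m'|x|\ge1/16$.
\begin{itemize}
\item For $m'|x|\le1/16$, the filter is $\approx X$, so $W(x)\approx R_z(h(mx))$.
\item For $1/16\le m'|x|\le1/4$, we have $A_1(m'x)\approx\id$, so $W(x)\approx\id$.
\item For $m'|x|\ge1/4$, Lemma~\ref{lem:filter} gives $\|W(x)-\id\|\le2\eta(1+m'|x|)^{-2}\le C\eta(1+m|x|)^{-2}$.
\end{itemize}
In the first two cases $m|x|\le16$, so the weight is again bounded below. Clifford conjugation changes the axis.
\end{proof}

\section{The nearly additive bound}
\label{app:upper}

In this appendix $M=4^K$ with $K\ge0$, and $\omega_k(x)=\omega(4^kx)$. Note that $\omega_{-1}=0$ on $[-1,1]$. We treat the two factors of $U(x)=U(0)G(x)$ separately.

\begin{lemma}[Constant gates close to zero]
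\label{lem:cutoff}
For $|\alpha|\le\pi$ there is a word of depth at most $CM\Lambda^6$ within $\eta(1+M|x|)^{-2}$ of $R_z(\alpha\,\omega(Mx))$ for $|x|\le1$. For every rotation $V$ there is a word of depth at most $CM\Lambda^6$ within $\eta(1+M|x|)^{-2}$ of $V$ for $1/M\le|x|\le1$.
\end{lemma}
\begin{proof}
The function $h(u)=\alpha(\omega(u)-\omega(u/4))$ satisfies the hypotheses of Proposition~\ref{prop:bump}, and $\sum_{k=0}^Kh(4^kx)=\alpha\,\omega(Mx)$ on $[-1,1]$. Multiply the words for $R_z(h(4^kx))$ of accuracy $32^{k-K}\eta$. Since $(1+4^k|x|)^{-2}\le16^{K-k}(1+M|x|)^{-2}$, the errors sum to at most $2\eta(1+M|x|)^{-2}$. The depths sum to at most $C\sum_{k\le K}4^k(\Lambda+4(K-k))^6\le CM\Lambda^6$. Euler angles give the second claim.
\end{proof}

\begin{proposition}[Chains with a cutoff]
\label{prop:chain}
For every chain $G$ of length at most $D$ there is a word of depth at most $C(D\log2D+M)\Lambda(\eta/D)^6$ that is within $\eta$ of $G(x\,\omega(Mx))$ for $|x|\le1$.
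\end{proposition}
\begin{proof}
We may assume that the length is $D$. Split each factor $R_n(x)$ into $32$ factors $R_n(x/32)$, and number the $32D$ factors in order. A \emph{block of level $k$} is the product $B(x)$ of the factors whose numbers lie in an interval $(i4^k,(i+1)4^k]$, $i\in\mathbb Z$. There are $N_k=\lceil32D/4^k\rceil$ nonempty blocks of level $k$. To each we attach
\[
 \Delta_B(x)=B(x\,\omega_{k-1}(x))^{-1}\,B(x\,\omega_k(x)).
\]
Thus $B(x\omega_k)=B(x\omega_{k-1})\Delta_B$. For $k\ge1$, the first factor on the right is a product of blocks of level $k-1$, evaluated at $x\omega_{k-1}$. For $k=0$ it equals $\id$ on $[-1,1]$. By induction, $G(x\omega_K(x))$ is on $[-1,1]$ a product, in a fixed order, of the $\Delta_B$ of all blocks of levels $0,\ldots,K$, each taken once.

We next show that each $\Delta_B$ consists of three rotations covered by Proposition~\ref{prop:bump}. For a block of level $k$, consider the entire function $\Gamma(v,w)=B(4^{-k}v)^{-1}B(4^{-k}w)$. The block has at most $4^k$ factors, so expanding the exponentials gives
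\[
 \|\Gamma(v,w)-\id\|\le e^{(|v|+|w|)/32}-1<\tfrac14\qquad\text{for complex }|v|,|w|\le3.
\]
On this polydisc the functions
\[
 F_1=-\arctan\frac{\Gamma_{yz}}{\Gamma_{zz}},\qquad
 F_2=\arcsin\Gamma_{xz},\qquad
 F_3=-\arctan\frac{\Gamma_{xy}}{\Gamma_{xx}}
\]
are holomorphic and bounded by one, and they vanish for $v=w$. For real arguments they are the Cardan angles of $\Gamma$, that is, $\Gamma=R_x(F_1)R_y(F_2)R_z(F_3)$.

For $|u|<3$ put $h_i(u)=F_i(u\,\omega(u/4),u\,\omega(u))$. The two arguments agree for $|u|\le1/4$ and for $|u|\ge2$. So $h_i$ vanishes there and extends smoothly by zero to $\R$. Lemma~\ref{lem:compose}, applied at the points $|u|\le2$, shows that $h_i$ is $C$-regular, with a constant independent of the block and its level. For all $x$,
\[
 \Delta_B(x)=R_x(h_1(4^kx))\,R_y(h_2(4^kx))\,R_z(h_3(4^kx)).
\]

Approximate these three rotations by Proposition~\ref{prop:bump} with accuracy
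\[
 \eta_k=\frac{\eta}{384D}\bigl(2^{-k}+2^{k-K}\bigr).
\]
The total error is at most $\sum_{k=0}^K3\cdot32D\,\eta_k\le\eta$, and the total depth is at most $C\sum_{k=0}^KN_k4^k\Lambda(\eta_k)^6$. There are at most $C\log2D$ levels with $4^k\le32D$. Each of them has $N_k4^k\le64D$ and $\Lambda(\eta_k)\le C\Lambda(\eta/D)$. The other levels have $N_k=1$ and together contribute at most
\[
 C\sum_{k\le K}4^k\bigl(\Lambda(\eta/D)+K-k\bigr)^6\le CM\Lambda(\eta/D)^6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, bound~\eqref{eq:upper-a}]
Let $M$ be the least power of four with $M\ge1/\delta$. Then $\omega(Mx)=1$ for $|x|\ge\delta$. Write $U(x)=U(0)G(x)$, and apply Lemma~\ref{lem:cutoff} to $U(0)$ and Proposition~\ref{prop:chain} to $G$, both with $\eta=\varepsilon/2$.
\end{proof}

\section{Rounding near zero}
\label{app:rounding}

\begin{lemma}[Rounding the axes]
\label{lem:round}
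For every chain $G$ of length at most $D$ there are a vector $a$ with $|a|\le1$ and a chain $Q$ of length at most $3D$, which is also a word, such that
\[
 \|G(x)-e^{x\hat a}Q(x)\|\le10Dx^2\qquad\text{for all real }x.
\]
\end{lemma}
\begin{proof}
Let $n_j$ be the axes of $G$ and $s_j=n_1+\cdots+n_j$, with $s_0=0$. Round $s_j$ to $p_j\in\mathbb Z^3$ by applying $\lfloor\,\cdot+1/2\rfloor$ to each coordinate. Then $a_j=s_j-p_j$ has length at most one, and $q_j=p_j-p_{j-1}$ lies in $\{-1,0,1\}^3$. Put
\[
 Q_j(x)=R_x(q_{j1}x)R_y(q_{j2}x)R_z(q_{j3}x).
\]
Since $n_j+a_{j-1}=a_j+q_j$, the products $R_{n_j}(x)e^{x\hat a_{j-1}}$ and $e^{x\hat a_j}Q_j(x)$ have the same value and derivative at zero. Their second derivatives have norm at most $4$ and $16$, so they differ by at most $10x^2$. By induction from $a_0=0$, the product $R_{n_j}\cdots R_{n_1}$ is within $10jx^2$ of $e^{x\hat a_j}Q_j\cdots Q_1$.
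\end{proof}

\begin{proposition}[Chains on the whole interval]
\label{prop:whole}
For every chain $G$ of length at most $D$ there is a word of depth at most $C(1/\eta+D\log^{12}2D)$ that is within $\eta$ of $G$ on $[-1,1]$.
\end{proposition}
\begin{proof}
First consider one factor $R_n(x)=VR_z(x)V^{-1}$. Let $M$ be the least power of four with $M\ge1/\eta$. Lemma~\ref{lem:cutoff}, used with accuracy one, gives a word $A$ of depth $CM$ with $\|A(x)-V\|\le(1+M|x|)^{-2}$ for $1/M\le|x|\le1$. For smaller $|x|$ this distance is at most two. Hence $|x|\,\|A(x)-V\|\le2/M$ on $[-1,1]$. Using $\|R_z(x)-\id\|\le|x|$, we find
\[
 \|AR_z(x)A^{-1}-R_n(x)\|=\|A(R_z(x)-\id)A^{-1}-V(R_z(x)-\id)V^{-1}\|\le4/M.
\]
So one factor costs depth $C/\eta$.

For a general chain take $a$ and $Q$ from Lemma~\ref{lem:round}, and write $a=n+n'$ with unit vectors $n,n'$. Define $G_1$ by
\[
 G(x)=R_n(x)R_{n'}(x)\,G_1(x)\,Q(x).
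\]
The first two factors have just been treated, and $Q$ is a word. The remaining factor $G_1$ is a chain of length at most $4D+2$. Taylor's formula gives $\|R_n(x)R_{n'}(x)-e^{x\hat a}\|\le3x^2$, and hence $\|G_1(x)-\id\|\le13Dx^2$.

Let $M'$ be the least power of four with $M'\ge\sqrt{D/\eta}$. The rotations $G_1(x)$ and $G_1(x\,\omega(M'x))$ are equal for $|x|\ge1/M'$, and otherwise both are within $13\eta$ of $\id$. Proposition~\ref{prop:chain} thus approximates $G_1$ on $[-1,1]$ at depth
\[
 C\bigl(D\log2D+\sqrt{D/\eta}\bigr)\Lambda(\eta/D)^6.
\]
If $1/\eta\ge D^2$, this is at most $C\eta^{-3/4}\Lambda^6\le C/\eta$. Otherwise $\Lambda(\eta/D)\le C\log2D$, and we use $\sqrt{D/\eta}\,\log^62D\le1/\eta+D\log^{12}2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}, upper bound and closure]
Let $g=U_{zz}$ with $g(0)\in\{-1,0,1\}$. Then $U(0)=R_z(\phi)R_y(\theta)R_z(\psi)$ with $\theta\in\{0,\pi/2,\pi\}$. The circuit $R_z(-\phi)U(x)R_z(-\psi)$ has the same model function, and it is the Clifford gate $R_y(\theta)$ times a chain of length at most $D$. Proposition~\ref{prop:whole} with $\eta=C/L$ gives the upper bound in~\eqref{eq:rate}.

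Now let $g$ be continuous with $g(0)\in\{-1,0,1\}$. Extend it to a continuous $2\pi$-periodic function with values in $[-1,1]$. Its Fej\'er means converge uniformly and, by (K3), are model functions of circuits $U_j$. The polar angle of $U_j(0)e_z$ tends to $\arccos g(0)$. Multiplying $U_j$ on the left by constant rotations that tend to $\id$, we can arrange $U_j(0)_{zz}=g(0)$ and keep the uniform convergence. The first part then gives $E_L(g)\to0$. The converse follows from~\eqref{eq:integer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, bound~\eqref{eq:upper-b}]
Put $\eta=\varepsilon$ and write $U(x)=U(0)G(x)$. Proposition~\ref{prop:whole} takes care of $G$. By the Euler decomposition of $U(0)$, it remains to approximate a constant gate $R_z(\alpha)$, $|\alpha|\le\pi$, on $\delta\le|x|\le1$.

The normalized Fej\'er kernel
\begin{equation}
 \Phi_N(x)=\Bigl(\frac{\sin(Nx/2)}{N\sin(x/2)}\Bigr)^2
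\label{eq:fejer}
\end{equation}
has degree $N-1$, values in $[0,1]$ and $\Phi_N(0)=1$. For $N=\lceil2\pi/\delta\rceil$ it is at most $1/4$ on $\delta\le|x|\le1$. Its power $q=\Phi_N^{\lceil\log_2(1/\eta)\rceil}$ is at most $\eta^2$ there. The polynomial $p=q+(1-q)e^{-\ii\alpha/4}$ has $|p|\le1$ and $p(0)=1$. Hence $U_p(0)=\id$, and $U_p$ is a chain of length $n\le C\Lambda/\delta$. By~\eqref{eq:qsp}, $U_p(x)\approx R_z(\alpha/2)$ for $\delta\le|x|\le1$.

Let $M$ be the least power of four with $M\ge16+1/\eta+\sqrt{n/\eta}$. Lemma~\ref{lem:round} gives a word $Q$ of depth at most $3n$ with
\[
 \|Q(x)-U_p(x)\|\le|x|+10nx^2\le C\eta\qquad\text{for }|x|\le4/M.
\]
Lemma~\ref{lem:cutoff} gives a word $A(x)\approx R_z(\alpha\,\omega(Mx)/2)$ on $[-1,1]$. Set
\[
 W=[QA^{-1},P_{M/16}]\,A^2,
\]
and let $\delta\le|x|\le1$.
\begin{itemize}
\item If $|x|\le1/M$, the filter is $\approx X$, so the commutator is $\approx R_z(\alpha(1-\omega(Mx)))$.
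\item If $1/M\le|x|\le4/M$, then $\omega(Mx)=1$ and $QA^{-1}\approx\id$.
\item If $|x|\ge4/M$, then $\omega(Mx)=1$ and the filter is $\approx\id$.
\end{itemize}
In each case $W(x)\approx R_z(\alpha)$. The depth is at most $6n+CM\Lambda^6$. Since $\sqrt{n/\eta}\,\Lambda^6\le n+\Lambda^{12}/\eta$, this is at most $C(\Lambda/\delta+\Lambda^{12}/\eta)$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

We use two classical inequalities for a real polynomial $T$ of degree at most $n$~\cite[Chap.~5]{BE}. If $|T|\le1$ on $[-1,1]$, then $|T(\xi)|\le(|\xi|+\sqrt{\xi^2-1})^n$ for real $|\xi|\ge1$ (Chebyshev) and $|T'(0)|\le n$ (Bernstein). Put $b=\sin(1/2)>0.479$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=L^*(D,\delta,\varepsilon)$. The constant $1/2$ is a model function. Let $f$ be a Clifford model function of depth at most $L$ within $\varepsilon$ of it on $\delta\le|x|\le1$. The even part of $f-1/2$ equals $T(\sin^2(x/2))$ for a polynomial $T$ of degree at most $L$. With $a=\sin(\delta/2)$ we have $|T|\le\varepsilon$ on $[a^2,b^2]$, while $|T(0)|\ge1/2$ by~\eqref{eq:integer}. After an affine change of variable, Chebyshev's bound applies with $|\xi|=(b^2+a^2)/(b^2-a^2)$ and gives
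\[
 \frac12\le\varepsilon\Bigl(\frac{b+a}{b-a}\Bigr)^L.
\]
The ratio $v=a/b$ satisfies $v\le1.05\,\delta\le0.53$, so $\log\frac{1+v}{1-v}\le\frac{2v}{1-v^2}\le3\delta$. Therefore $L\ge\frac1{3\delta}\log\frac1{2\varepsilon}$, and in particular $L\ge1$.

For the second term let $N=D+1$ and $x_j=1/2+2\pi j/N$ for $0\le j<N$. The translates $\Phi_N(x-x_j)$ of~\eqref{eq:fejer} are nonnegative and sum to one. Each equals one at its own node and zero at the others. For any $c_j\in[-1,1]$, (K3) thus shows that $\sum_jc_j\Phi_N(x-x_j)$ is a model function of depth $D$, with the value $c_j$ at $x_j$.

At least $N/(4\pi)$ nodes lie in $[1/2,1]$. At each of them choose $c_j$ among at least $1/(2\varepsilon)$ values spaced by $3\varepsilon$, and set the other $c_j$ to zero. No function is within $\varepsilon$ of two of these targets on $[1/2,1]$. Appending encoding gates does not change a model function, so there are at most $24^{L+1}$ Clifford model functions of depth at most $L$. Hence
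\[
 2L\log24\ge(L+1)\log24\ge\frac D{4\pi}\log\frac1{2\varepsilon},
\]
and $8\pi\log24<80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}, lower bound]
Let $L\ge D$, let $f$ attain $E_L(g)$, and put $p=f-g$. The odd part of $p$ equals $\sin x\;T(\cos x)$, where $\deg T\le L-1$ and $T(1)=p'(0)$. Multiplying it by $\cos(x/2)$ and setting $s=\sin(x/2)$ gives the polynomial $2s(1-s^2)T(1-2s^2)$. This polynomial has degree at most $2L+1$, is bounded by $E_L(g)$ on $[-b,b]$, and has derivative $2p'(0)$ at zero. By~\eqref{eq:integer} and Bernstein's inequality,
\[
 2\dist(g'(0),\mathbb Z)\le2|p'(0)|\le\frac{2L+1}{b}\,E_L(g)\le8L\,E_L(g).\qedhere
\]
\end{proof}

\end{document}
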